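# Minimax Estimation of Maximum Linear Separation of Two High-Dimensional Distributions

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study the largest ROC area $\rho$ attained by a linear combination of $d+1$ markers, when the smaller sample has size $N$. One marker is assumed to have conditional densities of Sobolev smoothness $\beta$, the others are sub-Gaussian, and the ROC area has a unique quadratic peak. For $\beta\ge1$ and $d\le c_0N$, where $c_0$ depends on these conditions, the minimax risk is of order $N^{-1/2}+\{d/(N\log N)\}^{\beta+1/2}$. When $d/N$ tends to a sufficiently small positive constant, the optimal combination cannot be learned, yet $\rho$ has a uniformly consistent estimator if and only if $\beta>1/2$. No such estimator exists when $d\ge N$. We also obtain the minimax rate for each optimal coefficient when $\beta\ge1$ and $d\le c_0N$, and two-sided confidence intervals in the root-$N$ range.

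*AMS subject classifications.* Primary: 62G05; Secondary: 62C20, 62G20, 62H30.

*Key words and phrases:* Measure of separation; Receiver operating characteristic curves; Linear combination; Kernel estimation; Minimax rate.

## 1 Introduction

Let $\mathbf X$ and $\mathbf Y$ be independent vectors of $p=d+1$ markers, measured on a diseased and a non-diseased subject, with distributions $F$ and $G$. Vexler, Liu, Schisterman and Wu [19] call

$$\rho=\sup_{\mathbf a}P\{\mathbf a'\mathbf X>\mathbf a'\mathbf Y\}$$

the maximum linear separation (MLS). It is the largest area under the receiver operating characteristic (ROC) curve that a linear score can reach. For normal distributions it has a closed form [16]. The question raised in [19] is how to estimate $\rho$ and the optimal combination, and make inference on them, without such a model. That paper studies the consistency of maximized empirical and smoothed Mann–Whitney statistics for two markers (see also [13]), and gives upper confidence bounds.

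When $d$ is not negligible relative to the smaller sample size $N$, the two obvious estimators fail. The maximized empirical statistic can overestimate $\rho$ by order $d/N$. Validating a fitted combination on new subjects can underestimate it by the same order, however the combination was fitted. Can the value of a panel be determined when the data are too few to find its best combination?

We answer this question under a smoothness condition of order $\beta$ on one marker, a tail condition on the others, and a quadratic peak condition. No sparsity or regression model is assumed. For $\beta\ge1$ and $d$ up to a small multiple of $N$, the minimax risk is of order

$$N^{-1/2}+\Big(\frac{d}{N\log N}\Big)^{\beta+1/2}. \tag{1.1}$$

Because of the logarithm, (1.1) tends to zero even when $d$ is proportional to $N$. In that regime the rate remains exact for every $\beta>1/2$. Uniform consistency is impossible there if $\beta\le1/2$, and it is impossible for every $\beta$ if $d\ge N$.

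The empirical maximizer is a maximum rank correlation estimator, whose normal limit for fixed $d$ is due to Sherman [14]. Fan et al. [6] obtained the rate $(d/N)^{1/2}$ for its coefficient vector in growing dimension; their normal approximation requires at least $d^5=o(N)$. For smooth estimating equations, the jackknife gives root-$N$ inference up to about $d=N^{2/3}$ [11]. A known functional of smoothness $s$ of a $d$-dimensional mean can be estimated at the rate $N^{-1/2}+(d/N)^{s/2}$, which is optimal for the worst such functional [2, 7, 8, 21]. That bound does not vanish when $d$ is proportional to $N$. Here the ROC area is an unknown function of smoothness $s=2\beta+1$, and (1.1) is nevertheless smaller. Kong and Valiant [9] estimate the error of the best linear classifier even when $N<d$, but they assume Gaussian covariates and a correct logistic model. Logarithmic gains are known for nonsmooth additive functionals in white noise, sequence and linear models [1, 10, 20].

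Our estimators use an idea from the measurement error literature: imaginary noise can cancel the bias of an analytic function [12, 15], and suitable noise can be obtained from replicates [4]. The main work is to carry this cancellation through a nonparametric maximization, while keeping the resulting inflation of the error below a small power of $N$.

Section 2 states the assumptions and the minimax results. Section 3 constructs the estimators and confidence intervals. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Minimax risk of the MLS measure

Write $\mathbf X=(X_0,\mathbf X_*')'$ and $\mathbf Y=(Y_0,\mathbf Y_*')'$, where $\mathbf X_*,\mathbf Y_*\in\mathbb R^d$ and $d\ge1$. As in [19], the first coefficient is set to one. Put

$$X(\lambda)=X_0+\lambda'\mathbf X_*,\qquad Y(\lambda)=Y_0+\lambda'\mathbf Y_*,\qquad \rho(\lambda)=P\{X(\lambda)>Y(\lambda)\}.$$

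We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. A prime denotes transposition without conjugation. For $\beta>0$, let $\mathcal P=\mathcal P(\beta,L)$ be the class of pairs $(F,G)$ satisfying the following conditions.

(A1) *Tails:* $E\exp\{(v'\mathbf X_*)^2/L^2\}\le2$ and $E\exp\{(v'\mathbf Y_*)^2/L^2\}\le2$ for all unit vectors $v\in\mathbb R^d$;

(A2) *Smoothness of one marker:* the functions $\varphi(\xi)=E(e^{i\xi X_0}\mid\mathbf X_*)$ and $\psi(\xi)=E(e^{-i\xi Y_0}\mid\mathbf Y_*)$ satisfy, almost surely,
$$\int(1+|\xi|)^{2\beta}\{|\varphi(\xi)|^2+|\psi(\xi)|^2\}\,d\xi\le L;$$

(A3) *Unique peak:* there is a $\lambda^{opt}$ with $\rho(\lambda^{opt})=\rho$ and $\rho-\rho(\lambda)\ge L^{-1}\min(|\lambda-\lambda^{opt}|^2,1)$ for all $\lambda$.

For $\beta=1$, condition (A2) bounds the $L^2$ norms of the conditional densities of the first marker and of their derivatives. The other markers may be discrete and dependent, with unknown distributions. Condition (A3) is a quantitative form of the uniqueness condition (3.15) of [19].

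We observe independent samples of sizes $n$ from $F$ and $m$ from $G$, and put $N=\min(n,m)$. For a given unit vector $u$, define

$$\mathcal R_\rho=\inf_{\hat T}\sup_{\mathcal P}E|\hat T-\rho|,\qquad \mathcal R_u=\inf_{\hat T}\sup_{\mathcal P}E\min(|\hat T-u'\lambda^{opt}|,1).$$

Throughout, $c$, $c_0$ and $C$ are positive constants depending only on $(\beta,L)$, and $N$ exceeds a constant depending only on $(\beta,L)$. The upper bounds hold for every $L$. For the lower bounds we assume $L\ge L_0(\beta)$, so that the class contains the distributions of Section 4.

**Theorem 2.1** *Let $\beta>1/2$ and $\Delta=d/(N\log N)$. There is a $c_0>0$ such that the following hold for $d\le c_0N$.*

(a) *$\mathcal R_\rho\le C(N^{-1/2}+\Delta^{\beta+1/2})$. If $\beta\ge1$ or $d\ge N/\log N$, then*
$$\mathcal R_\rho\asymp N^{-1/2}+\Delta^{\beta+1/2}.$$

(b) *If $\beta\ge1$, then $\mathcal R_u\asymp N^{-1/2}+\Delta^{\beta}$.*

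**Theorem 2.2** *If $\beta\le1/2$ or $d\ge N$, then $\mathcal R_\rho\ge c\min(1,d/N)^2$.*

**Corollary 2.1** *Suppose $d/N\to\gamma_0>0$. If $\beta>1/2$ and $\gamma_0<c_0$, then $\mathcal R_\rho\asymp(\log N)^{-\beta-1/2}$. If $\beta\le1/2$ or $\gamma_0>1$, then $\liminf\mathcal R_\rho>0$.*

For comparison, let $\hat\rho_{nm}(\lambda)=(nm)^{-1}\sum_{j,k}I\{X_j(\lambda)>Y_k(\lambda)\}$ be the Mann–Whitney statistic.

**Proposition 2.1** *If $d\le c_0N$, then for every estimator $\hat\lambda$,*

$$\sup_{\mathcal P}E\{\rho-\rho(\hat\lambda)\}\ge cd/N,\qquad \sup_{\mathcal P}E\{\max_\lambda\hat\rho_{nm}(\lambda)-\rho\}\ge cd/N.$$

Thus, in the first case of Corollary 2.1, $\rho$ can be estimated consistently although no fitted combination is guaranteed to approach it.

## 3 Estimation of $\rho$ and $\lambda^{opt}$

In this section $\beta>1/2$ and $d\le c_0N$. Put $Z=\mathbf X_*-\mathbf Y_*$, $\nu=\min(2\beta-1,1)$, and

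$$D=\max(d,N^{1/2}),\quad \delta=(D/N)^{1/2},\quad \theta=\delta^{\nu/4},\quad \tau=(\gamma\log N)^{1/2},\quad \omega=\tau/\delta .$$

The small constant $\gamma$ is chosen in Lemma 3.5. We may assume that $\tau\ge1$ and that $\delta$ and $\theta$ are as small as needed. By (A1), $\|v'Z\|_q\le C|v|q^{1/2}$ for $v\in\mathbb C^d$ and $q\ge1$.

Each sample is split into a training half and a test half. Every step of the training procedure uses a new block of the training half, containing the same even number of cases and controls. Blocks have size of order $N$ unless stated otherwise.

### 3.1 Kernel statistics with complex weights

For a function $Q=Q(\xi,Z)$ and a cutoff $w\ge1$, define

$$[Q]_{\lambda,w}=\frac1{2\pi}\int_{-w}^we^{i\xi\{X(\lambda)-Y(\lambda)\}}Q\,d\xi,\qquad \langle Q\rangle_{\lambda,w}=\frac1{2\pi}E\int_{-w}^w\varphi\psi\,e^{i\xi\lambda'Z}Q\,d\xi .$$

The first is a kernel in $(\mathbf X,\mathbf Y)$ with bandwidth $1/w$, and the second is its mean. In the second we also allow $w=\infty$.

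**Lemma 3.1** (a) *For real $\lambda$ and $t$,*

$$\rho(\lambda+t)-\rho(\lambda)=\Big\langle\frac{e^{i\xi t'Z}-1}{i\xi}\Big\rangle_{\lambda,\infty},\quad \nabla\rho(\lambda+t)=\langle Ze^{i\xi t'Z}\rangle_{\lambda,\infty},\quad \nabla^2\rho(\lambda)=\langle i\xi ZZ'\rangle_{\lambda,\infty}.$$

*Replacing $\infty$ by $w$ changes these by at most $Cw^{-2\beta-1}$, $Cw^{-2\beta}$ and $Cw^{-\nu}$, respectively. Also $\|\nabla^2\rho(\lambda)\|\le C$ and $\|\nabla^2\rho(\lambda+t)-\nabla^2\rho(\lambda)\|\le C|t|^\nu$.*

(b) *Let $Q$ be scalar. If $|Q|\le(1+|\xi|)^{2\beta}\bar Q(Z)$ for $|\xi|\le w$, then $|\langle Q\rangle_{\lambda,w}|\le C\|\bar Q\|_1$. If $|Q|\le(1+|\xi|)^{\nu/4}\bar Q(Z)$ for $|\xi|\le w$, then $E([Q]_{\lambda,w}\mid\mathbf X)$ and $E([Q]_{\lambda,w}\mid\mathbf Y)$ have $L^q$ norms at most $C\|\bar Q\|_q$.*

Proof. By (A2) and the Cauchy–Schwarz inequality,

$$\int(1+|\xi|)^{2\beta}|\varphi\psi|\,d\xi\le C,\qquad \int(1+|\xi|)^{\nu/4}(|\varphi|+|\psi|)\,d\xi\le C. \tag{3.1}$$

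Hence, given $(\mathbf X_*,\mathbf Y_*)$, the variable $X_0-Y_0$ has the bounded density $(2\pi)^{-1}\int e^{-i\xi s}\varphi\psi\,d\xi$. Integrating it from $-(\lambda+t)'Z$ to $-\lambda'Z$ gives the first identity, and differentiation gives the others. The bounds in (a) and the first bound in (b) follow from the first integral in (3.1), (A1) and $|e^{ix}-1|\le2|x|^\nu$. For the last claim, integrate out $Y_0$ or $X_0$, and use the second integral and Jensen's inequality. ∎

The statistics in [19] have positive weights. We use complex ones. For a block of even size $b$ and a kernel $h$ with values in $\mathbb C^d$, let

$$\mathbb Uh=\sum_{j,k=1}^bw_jw_k\,h(\mathbf X_j,\mathbf Y_k),\qquad w_j=\frac{1+(-1)^ji}{b}.$$

These weights sum to one, and $w_{2k-1}^2+w_{2k}^2=0$.

**Lemma 3.2** *Let $\Omega\ge1$. Suppose that, for all unit $v\in\mathbb C^d$,*

$$\|v'E(h\mid\mathbf X)\|_4\le\sigma,\qquad \|v'E(h\mid\mathbf Y)\|_4\le\sigma,\qquad \|v'h\|_2\le\sigma\Omega .$$

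*Let $R\ge48\sigma(D/b)^{1/2}$ and $\pi_*=1/D+\Omega^2/b$. There is an event $\mathcal E$, with $P(\mathcal E^c)\le C\pi_*$, on which $|\mathbb Uh-Eh|\le R$. If $f$ is holomorphic and $|f|\le M$ on the ball of radius $2R$ about $Eh$, then*

$$E\,|f(\mathbb Uh)-f(Eh)|\,I\{\mathcal E\}\le CM\pi_*^{1/2}.$$

Proof. By scaling, take $R=1$. Let $h=Eh+h_1(\mathbf X)+h_2(\mathbf Y)+h_3$ be the Hoeffding decomposition. Then $\mathbb Uh-Eh=S_{b/2}+W$, where $W=\mathbb Uh_3$, $S_k=\zeta_1+\dots+\zeta_k$, and

$$\zeta_k=\sum_{j=2k-1}^{2k}w_j\{h_1(\mathbf X_j)+h_2(\mathbf Y_j)\}.$$

Orthogonality gives $E|W|^2\le4d\sigma^2\Omega^2/b^2\le\Omega^2/b$. The $\zeta_k$ are independent and, for unit $v$,

$$E\zeta_k=0,\qquad E\zeta_k\zeta_k'=0,\qquad \|v'\zeta_k\|_4\le\tfrac14(bD)^{-1/2},\qquad \big\||\zeta_k|\big\|_4\le\tfrac14b^{-1/2}. \tag{3.2}$$

In particular $E|S_k|^2\le1/32$. The martingale $|S_k|^2-E|S_k|^2$ has increments $2\,\mathrm{Re}(\bar S_{k-1}'\zeta_k)+|\zeta_k|^2-E|\zeta_k|^2$, with variances at most $C\{(bD)^{-1}+b^{-2}\}$. Let $\mathcal E=\{\max_k|S_k|\le1/2,\ |W|\le1/2\}$. The inequalities of Doob and Chebyshev give $P(\mathcal E^c)\le C\pi_*$.

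Translate $f$ so that its ball is centred at zero. By Cauchy's estimates, its first three derivatives have norms at most $CM$ on the unit ball. On $\mathcal E$, Taylor's theorem shows that $f(S_{b/2}+W)-f(0)$ differs from

$$\sum_kI\{|S_{k-1}|\le\tfrac12\}\big\{\nabla f(S_{k-1})'\zeta_k+\tfrac12\zeta_k'\nabla^2f(S_{k-1})\zeta_k\big\}$$

by at most $CM(|W|+\sum_k|\zeta_k|^3)$. This remainder has mean at most $CM\pi_*^{1/2}$. By (3.2), the displayed terms are martingale differences, and their sum has second moment at most $CM^2(1/D+1/b)$. ∎

### 3.2 Preliminary estimators

Let $\lambda^{(0)}$ maximize the Mann–Whitney statistic of one block. The set of maximizers is nonempty and open, so we may take its first point in an enumeration of $\mathbb Q^d$. From another block compute the real symmetric matrix

$$\hat H=-b^{-1}\sum_{j=1}^b[i\xi ZZ']_{\lambda^{(0)},\,\delta^{-1/3}}(\mathbf X_j,\mathbf Y_j).$$

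Put $A=\hat H^{-1}$, or $A=0$ if $\hat H$ is singular. Let $\tilde\lambda$ be the result of $\lceil2/\nu\rceil$ steps

$$\lambda^{(k+1)}=\lambda^{(k)}+A\,\mathrm{Re}\,\mathbb U[Z]_{\lambda^{(k)},\,1/\delta}.$$

**Lemma 3.3** *With probability at least $1-C/D$, we have $|\tilde\lambda-\lambda^{opt}|\le C\delta$, $\|A\|\le L$, and*

$$\|I+A\nabla^2\rho(\lambda)\|\le\theta/2\quad\text{whenever }|\lambda-\lambda^{opt}|\le\delta^{1/3}. \tag{3.3}$$

Proof. The Mann–Whitney statistic of a block is an average, over cyclic matchings, of empirical probabilities of halfspaces based on $b$ independent copies of $\mathbf X-\mathbf Y$. Its uniform error therefore has mean at most $C\delta$, by the Vapnik–Chervonenkis bound [18, Section 8.3]. By the bounded differences inequality, this error is at most $C\delta$ with probability at least $1-e^{-cD}$. Then (A3) gives $|\lambda^{(0)}-\lambda^{opt}|\le C\delta^{1/2}$.

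The quadratic form of a summand of $\hat H$ at a unit vector $v$ is bounded by $\delta^{-2/3}(v'Z)^2$. Bernstein's inequality on a $1/4$-net of the sphere shows that $\hat H$ is within $C\delta^{1/3}$ of its conditional mean, with probability at least $1-2e^{-D}$. By Lemma 3.1, $\|\hat H+\nabla^2\rho(\lambda)\|\le C\delta^{\nu/3}$ on the ball in (3.3). Since (A3) implies $-\nabla^2\rho(\lambda^{opt})\succeq(2/L)I$, we obtain $\|A\|\le L$ and (3.3).

Apply Lemma 3.2 with $\sigma=C$ and $\Omega=1/\delta$. Together with Lemma 3.1, it shows that each estimated gradient has error at most $C\delta$, outside an event of probability at most $C/D$. By (3.3),

$$|\lambda^{(k+1)}-\lambda^{opt}|\le\theta|\lambda^{(k)}-\lambda^{opt}|+C\delta .$$

Finally, $\theta^{\lceil2/\nu\rceil}\le\delta^{1/2}$. ∎

From now on we omit the subscript $\lambda=\tilde\lambda$. In Lemmas 3.4 and 3.5 and Proposition 3.1 we condition on a pair $(\tilde\lambda,A)$ satisfying the conclusions of Lemma 3.3.

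### 3.3 The proposed estimators

We continue the Newton iteration, now retaining the imaginary parts. The noise in each step is larger than the final bandwidth $1/\omega$. Lemma 3.2 allows this, at a cost determined by the growth of the iteration on complex balls. To limit that growth, we raise the cutoff gradually and replace the exponentials of all increments after the first by Taylor polynomials. Put

$$\epsilon_j=\delta\theta^j,\qquad \omega_j=\min(\omega,\epsilon_j^{-1/(2\beta)}),\qquad \tau_j=\delta\omega_j,$$

and let $J$ be the least $j\ge1$ with $\omega_j=\omega$. Let $a=1+1/(2\beta)$, so that $1/\beta<a<2$. Define $K_{1j}=\infty$ and

$$K_{rj}=\big\lceil\theta^{a(r-1)}\tau_j^2+K_0j/r\big\rceil\quad(2\le r<j),\qquad K_0=\frac{15+40/\nu}{2-a}.$$

Write $T_K(x)=\sum_{k=0}^Kx^k/k!$. For a sequence $z=(z_1,z_2,\dots)$ in $\mathbb C^d$ and $1\le j\le J+1$, set

$$\Pi_j(z)=\prod_{r<j}T_{K_{rj}}(i\xi z_r'Z),\qquad h_j(z)=A[Z\Pi_j(z)]_{\omega_j},\qquad m_j(z)=Eh_j(z).$$

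These depend only on $z_1,\dots,z_{j-1}$. By (A1), each $m_j$ is entire. Using a block of size $b_j\asymp2^{-j}N$ at step $j$, compute

$$\hat z_j=\mathbb Uh_j(\hat z_1,\dots,\hat z_{j-1}),\qquad j=1,\dots,J.$$

Lemma 3.5 shows that $2^J\le C\log N$, so these blocks are available. With $t=z_1+\dots+z_J$, define the kernels

$$g_\rho(z)=\Big[\frac{\Pi_{J+1}(z)-1}{i\xi}\Big]_\omega,\qquad g_u(z)=u't+u'A\big[Z\{\Pi_{J+1}(z)-1\}\big]_\omega .$$

Average $g_\rho(\hat z)$ and $g_u(\hat z)$ with equal weights over all case–control pairs of one last block. Take real parts, truncate them to $[-\delta,\delta]$, and call the results $\hat c_\rho$ and $\hat c_u$.

Let $\hat\rho_{\rm test}(\cdot)$ be the Mann–Whitney statistic of the test half, and let a bar denote the average over all pairs of that half. Put

$$\hat\rho^{(1)}=\hat\rho_{\rm test}(\tilde\lambda)+\hat c_\rho,\qquad \hat\lambda_u=u'\tilde\lambda+u'A\,\overline{[Z]_\omega}+\hat c_u .$$

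Exchanging the halves gives $\hat\rho^{(2)}$. We estimate $\rho$ by $\hat\rho=(\hat\rho^{(1)}+\hat\rho^{(2)})/2$, and $u'\lambda^{opt}$ by $\hat\lambda_u$.

### 3.4 Risk of the estimators

We first study the iteration without noise. Let $z_j^0=m_j(z^0)$, $t_0=0$ and $t_j=z_1^0+\dots+z_j^0$. These vectors are real, by the symmetry $\xi\mapsto-\xi$.

**Lemma 3.4** *For $1\le j\le J+1$, we have $|\tilde\lambda+t_j-\lambda^{opt}|\le C\omega_j^{-2\beta}$. Moreover, for $|\xi|\le\omega_j$,*

$$|\Pi_j(z^0)-e^{i\xi t_{j-1}'Z}|\le(|\xi|/\omega_j)\,\bar Q_j(Z),\qquad\text{where }\|\bar Q_j\|_2\le\epsilon_j^2. \tag{3.4}$$

Proof. Put $e_j=\max(\epsilon_j,\omega^{-2\beta})=\omega_j^{-2\beta}$. Then $e_j\ge\theta e_{j-1}$, and $e_j=\epsilon_j$ for $0\le j<J$. We show by induction that $|\tilde\lambda+t_j-\lambda^{opt}|\le C_2e_j$. The case $j=0$ is Lemma 3.3.

At step $j$, the induction hypothesis gives $|z_r^0|\le2C_2\epsilon_{r-1}$ for $r<j$. For $2\le r<j$ and $K=K_{rj}$, let $q_r=|\omega_jZ'z_r^0|^{K+1}/(K+1)!$. The moment bound for $Z$ and the inequality $k!\ge(k/e)^k$ give, for small $\theta$,

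$$\|q_r\|_{2^r}\le\Big(\frac{CC_22^{r/2}\tau_j\theta^{r-1}}{K^{1/2}}\Big)^{K+1}\le\big(CC_22^{r/2}\theta^{(2-a)(r-1)/2}\big)^{K+1}\le\theta^{(2-a)rK/5}\le\theta^{(3+8/\nu)j}.$$

For real $x$, $|T_K(ix)-e^{ix}|\le|x|^{K+1}/(K+1)!$. The first inequality in (3.4) therefore holds with $\bar Q_j=\prod_{2\le r<j}(1+q_r)-1$. Since $\sum_{r\ge2}2^{-r}=1/2$, Hölder's inequality gives $\|\bar Q_j\|_2\le2j\theta^{(3+8/\nu)j}\le\epsilon_j^2$.

By (3.4) and Lemma 3.1, $|z_j^0-A\nabla\rho(\tilde\lambda+t_{j-1})|\le C_1e_j$, where $C_1$ does not depend on $C_2$. Taking $C_2\ge2C_1$ and using (3.3), we get

$$|\tilde\lambda+t_j-\lambda^{opt}|\le(\theta/2)C_2e_{j-1}+C_1e_j\le C_2e_j .\qquad∎$$

Next we bound the iteration at complex arguments. Let

$$S_j=\sum_{r<j}|z_r'Z|,\qquad \bar\Pi_j=\prod_{r<j}T_{K_{rj}}(\omega_j|z_r'Z|).$$

For $|\xi|\le\omega_j$, the $k$th derivative of $\Pi_j$ in $\xi$ is bounded by $S_j^k\bar\Pi_j$. Hence, for $0\le s\le1$,

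$$|\Pi_j-1|\le2(|\xi|S_j)^s\bar\Pi_j,\qquad \Big|\Pi_j-1-i\xi\sum_{r<j}z_r'Z\Big|\le2(|\xi|S_j)^{1+s}\bar\Pi_j. \tag{3.5}$$

For large constants $\ell_1$ and $B$, define

$$\ell_j=B(\ell_{j-1}+\tau_j^2)\quad(j\ge2),\qquad R_j=\delta e^{\ell_j},\qquad \mathcal D_j=\{z:|z_r|\le R_r\text{ for }r\le j\}.$$

Put $\eta=\nu/\{30(2\beta+1)\}$.

**Lemma 3.5** *The constants $\ell_1,B,c_0,\gamma$ can be chosen, in this order, so that for $j\le J+1$ and $z\in\mathcal D_{j-1}$,*

$$\|\bar\Pi_j\|_8\le e^{\ell_j/4},\qquad \|S_j\|_8+\sum_{r<j}R_r\le\delta e^{\ell_j/4},\qquad |m_j(z)|\le R_j/3. \tag{3.6}$$

*For $j\le J$, Lemma 3.2 then applies to $h_j(z)$ with $b=b_j$, $R=R_j/3$ and $\Omega=\omega$. In addition, $2^J\le C\tau^2$ and $e^{\ell_{J+1}}\le N^\eta$.*

Proof. Take $c_0$ so small that $2B\theta^{1/\beta}\le1$. We have $\tau_r^2\le\delta^{2-1/\beta}\theta^{-r/\beta}\le\theta^{(2-r)/\beta}$, so induction gives $\ell_r\le\ell_1\theta^{(1-r)/\beta}$. Also $\ell_r\le B^{r-j}\ell_j$ and $j/r\le j-r+1$ for $r\le j$. Since $a>1/\beta$, it follows for small $c_0$ and $j\ge2$ that

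$$\sum_{2\le r<j}K_{rj}\ell_r\le\tau_j^2\ell_1\sum_{r\ge2}\theta^{(a-1/\beta)(r-1)}+(K_0+1)\ell_j\sum_{k\ge1}(k+1)B^{-k}\le\tau_j^2+C\ell_j/B .$$

For $x\ge0$ and $y\ge1$ we have $T_K(x)\le y^Ke^{x/y}$. Use this with $y=e^{2\ell_r}$ for each $r\ge2$ to obtain

$$\bar\Pi_j\le\exp\Big(2\sum_{2\le r<j}K_{rj}\ell_r+V\Big),\qquad V=\omega_j\Big(|z_1'Z|+\sum_{2\le r<j}e^{-2\ell_r}|z_r'Z|\Big).$$

The sub-Gaussian norm of $V$ is at most $Ce^{\ell_1}\tau_j$. Since $1+\tau_j^2\le\ell_j/B$, we conclude that $\log\|\bar\Pi_j\|_8\le Ce^{2\ell_1}\ell_j/B$. The second quantity in (3.6) is at most $Cj\delta e^{\ell_j/B}$. Here $C$ does not depend on $\ell_1$ or $B$. As $\ell_j\ge\ell_1B^{j-1}$, a large $B$ gives the first two bounds in (3.6). They are trivial for $j=1$.

Lemma 3.1 gives $|m_j(0)|\le C\delta$. With the first bound in (3.5) for $s=1$, it gives $|m_j(z)-m_j(0)|\le C\delta e^{\ell_j/2}$. It also shows that $h_j(z)$ satisfies the moment conditions of Lemma 3.2 with $\sigma=Ce^{\ell_j/4}$ and $\Omega=\omega$. Then $48\sigma(D/b_j)^{1/2}\le C2^{j/2}\delta e^{\ell_j/4}$. These constants are again free of $\ell_1$ and $B$. For large $\ell_1$, both this quantity and $|m_j(z)|$ are at most $R_j/3$.

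Finally, $\epsilon_{J-1}\ge\omega^{-2\beta}$ implies $J\le1+8\beta/\nu+2\beta\log\tau/\log(1/\theta)$. Therefore $2^J\le B^J\le C\tau^2$. For $r\le J-1$ we have $\tau_r^2\le(2B)^{r+1-J}\tau^2$, while $\tau_J=\tau_{J+1}=\tau$. Thus

$$\ell_{J+1}=B^J\ell_1+\sum_{r=2}^{J+1}B^{J+2-r}\tau_r^2\le C\tau^2=C\gamma\log N,$$

with $C$ independent of $\gamma$. Choose $\gamma\le\eta/C$. ∎

**Proposition 3.1** *The corrections satisfy*

$$E|\hat c_\rho-\{\rho-\rho(\tilde\lambda)\}|\le C(\omega^{-2\beta-1}+N^{-1/2-\eta}),$$

$$E|\hat c_u-u'(\lambda^{opt}-\tilde\lambda-A\langle Z\rangle_\omega)|\le C(\omega^{-2\beta}+N^{-1/2-\eta}).$$

Proof. Let $\Gamma_\rho(z)=Eg_\rho(z)$ and $\Gamma_u(z)=Eg_u(z)$. We write $\Gamma,g,\hat c$ when an argument applies to both.

*Bias.* Lemmas 3.1 and 3.4 give $\rho-\rho(\tilde\lambda+t_J)\le C\omega^{-4\beta}$. By the same lemmas,

$$\Gamma_\rho(z^0)=\rho-\rho(\tilde\lambda)+O(\omega^{-2\beta-1}),$$

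$$\Gamma_u(z^0)=u'(t_{J+1}-A\langle Z\rangle_\omega)=u'(\lambda^{opt}-\tilde\lambda-A\langle Z\rangle_\omega)+O(\omega^{-2\beta}).$$

By Lemma 3.3, both are $O(\theta\delta)$. They therefore lie in $[-\delta,\delta]$, and truncation cannot increase the distance to $\Gamma(z^0)$.

*Size of $\Gamma$.* The parts of $\Gamma_\rho$ and $\Gamma_u$ that are linear in $z$ are

$$t'\langle Z\rangle_\omega\qquad\text{and}\qquad u'(I+A\langle i\xi ZZ'\rangle_\omega)t .$$

Each is at most $C\theta|t|$ in modulus. Bound the remainders by the second inequality in (3.5), with $s=\nu$. Lemmas 3.1(b) and 3.5 then give

$$M:=\sup_{\mathcal D_J}|\Gamma|\le C(\theta\delta+\delta^{1+\nu})N^\eta\le C\theta\delta N^\eta .$$

*Noise in the iteration.* Put $f_J=\Gamma$ and

$$f_{j-1}(z_1,\dots,z_{j-1})=f_j(z_1,\dots,z_{j-1},m_j(z)).$$

Each $f_j$ is entire and, by (3.6), is bounded by $M$ on $\mathcal D_j$. Also $f_0=\Gamma(z^0)$. Given $(\hat z_1,\dots,\hat z_{j-1})\in\mathcal D_{j-1}$, apply Lemma 3.2 with $R=R_j/3$ to $f_j(\hat z_1,\dots,\hat z_{j-1},\cdot)$. On the event $\mathcal E_j$ of that lemma, $|\hat z_j|\le R_j$, so the argument can be repeated.

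The value of $\pi_*$ at step $j$ is at most $C2^j\tau^2/D$. Put $\mathcal E=\bigcap_j\mathcal E_j$, sum the differences $f_j(\hat z)-f_{j-1}(\hat z)$, and use $2^J\le C\tau^2$. This gives

$$P(\mathcal E^c)\le C\tau^4/D,\qquad E|\Gamma(\hat z)-\Gamma(z^0)|I\{\mathcal E\}\le CM\tau^2D^{-1/2}.$$

*Noise in the last block.* Fix $z\in\mathcal D_J$. Use the first bound in (3.5), with $s=1$ for $g_\rho$ and $s=\nu/4$ for $g_u$. In each case the integrand is bounded by $(1+|\xi|)^{\nu/4}\bar Q$, with $\|\bar Q\|_2\le C\theta N^\eta$. By Lemma 3.1(b) and the Hoeffding decomposition, the average of $g(z)$ has standard deviation at most

$$C\theta N^\eta(N^{-1/2}+\omega^{5/4}/N)\le C\theta N^{\eta-1/2},$$

because $\omega\le\tau N^{1/4}$.

On $\mathcal E^c$ the error is at most $2\delta$. Since $\delta D^{-1/2}=N^{-1/2}$ and $D\ge N^{1/2}$, these estimates combine to give

$$E|\hat c-\Gamma(z^0)|\le C\theta N^{2\eta-1/2}.$$

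If $\theta\le N^{-3\eta}$, this is at most $CN^{-1/2-\eta}$. Otherwise $\omega\le N^{13\eta/\nu}$, and so $\omega^{-2\beta-1}\ge N^{-13/30}\ge N^{2\eta-1/2}$. ∎

**Proof of the upper bounds in Theorem 2.1.** The conclusions of Lemma 3.3 fail with probability at most $CN^{-1/2}$, and both losses are bounded. When the conclusions hold, $\hat\rho_{\rm test}(\tilde\lambda)$ and $u'A\overline{[Z]_\omega}$ have conditional means $\rho(\tilde\lambda)$ and $u'A\langle Z\rangle_\omega$. Their conditional standard deviations are at most $C(N^{-1/2}+\omega/N)\le CN^{-1/2}$. Now apply Proposition 3.1, with

$$\omega^{-2}=\gamma^{-1}\max\{\Delta,\ N^{-1/2}/\log N\}.\qquad∎$$

### 3.5 Two-sided confidence intervals for $\rho$

Let $V$ and $W$ be the conditional probabilities of $\{X(\lambda^{opt})>Y(\lambda^{opt})\}$ given $\mathbf X$ and given $\mathbf Y$, respectively. Then

$$s^2=\mathrm{Var}(V)/n+\mathrm{Var}(W)/m$$

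is the asymptotic variance of the Mann–Whitney statistic when $\lambda^{opt}$ is known. We estimate it as in [3]. Let $\hat v_1$ and $\hat v_2$ be the sample variances of the row means and the column means of the array $I\{X_j(\tilde\lambda)>Y_k(\tilde\lambda)\}$ in the test half. Put $\hat s^2=\hat v_1/n+\hat v_2/m$.

**Theorem 3.1** *Let $\beta>1/2$ and $d=o(N^{2\beta/(2\beta+1)}\log N)$. Along any sequence in $\mathcal P$ with $\liminf Ns^2>0$, $(\hat\rho-\rho)/\hat s$ converges in distribution to $\mathbf N(0,1)$.*

Proof. Here $\omega^{-2\beta-1}=o(N^{-1/2})$, so Proposition 3.1 gives

$$\hat\rho^{(1)}-\rho=\hat\rho_{\rm test}(\tilde\lambda)-\rho(\tilde\lambda)+o_P(N^{-1/2}).$$

The conditional density of $X_0-Y_0$ is bounded. On the event of Lemma 3.3, the indicators at $\tilde\lambda$ and $\lambda^{opt}$ therefore differ with probability at most $C\delta$. Replacing $\tilde\lambda$ by $\lambda^{opt}$ on the right thus costs $O_P\{(\delta/N)^{1/2}\}$. Taking Hájek projections and averaging the two halves, we obtain

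$$\hat\rho-\rho=n^{-1}\sum_j(V_j-\rho)+m^{-1}\sum_k(W_k-\rho)+o_P(N^{-1/2}).$$

Lindeberg's theorem applies to these bounded summands. By the Dvoretzky–Kiefer–Wolfowitz inequality, the row and column means are uniformly within $O_P(N^{-1/2})$ of the conditional probabilities at $\tilde\lambda$. Those probabilities are within $C\delta^{1/2}$ of $V$ and $W$ in $L^2$. Hence $N(\hat s^2-s^2)\to0$ in probability. ∎

Remark 3.1. The usual normal interval based on $\hat\rho$ and $\hat s$ has, to first order, the length it would have if the optimal combination were known. For $\beta\ge1$, Theorem 2.1 shows that root-$N$ risk is unattainable when $N^{2\beta/(2\beta+1)}\log N=o(d)$ and $d\le c_0N$.

## 4 Lower bounds

The map $(\mathbf X,\mathbf Y)\mapsto(-\mathbf Y,-\mathbf X)$ preserves the problem, so we assume $n=N$. The auxiliary symbols of this section are unrelated to those of Section 3. In each construction $G$ is fixed, so the bounds hold for every $m\ge n$.

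### 4.1 A family of perturbations

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Take $\mu\in\mathbb R^d$, $\omega\ge1$, $0\le\epsilon\le1/4$, and a function $k:\mathbb R^d\to\mathbb C$ with $|k|\le\epsilon$. Let $\mathbf Y_*=0$, and let $Y_0$ have density $\phi(y)(1-\epsilon\sin\omega y)$. Let $\mathbf X_*\sim\mathbf N(\mu,I)$, and let $X_0$ have conditional density

$$\phi(x-1)\{1+h(x,\mathbf X_*)\},\qquad h(x,\mathbf x_*)=\mathrm{Re}\{(e^{i\omega x}-e^{i\omega-\omega^2/2})k(\mathbf x_*)\}. \tag{4.1}$$

For $|\mu|\le1$, condition (A1) holds with an absolute constant. The functions $\varphi$ and $\psi$ are combinations of Gaussian functions centred at $0$ and $\pm\omega$. Hence the integral in (A2) is at most $C_\beta(1+\epsilon^2\omega^{2\beta})$.

When $\epsilon=0$, the ROC area is

$$\rho_\mu(\lambda)=\Phi\{(1+\lambda'\mu)/(2+|\lambda|^2)^{1/2}\}.$$

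Its maximum is $\Phi\{(1/2+|\mu|^2)^{1/2}\}$, attained at $2\mu$. For $|\mu|\le1$,

$$\rho_\mu(2\mu)-\rho_\mu(\lambda)\ge c\min(|\lambda-2\mu|^2,1),\qquad \nabla^2\rho_\mu(\lambda)=-h_0I+O(|\lambda|+|\mu|), \tag{4.2}$$

where $h_0>0$ and all constants are absolute.

In general, put $B(\lambda)=\rho(\lambda)-\rho_\mu(\lambda)$. A combination whose first coefficient is not positive has area at most $\Phi(|\mu|)+\sup|B|$. So $\rho=\sup_\lambda\rho(\lambda)$ when $|\mu|$ and $\sup|B|$ are small. If the first two derivatives of $B$ are also uniformly small, then $\rho(\cdot)$ is uniformly concave on a fixed ball about zero, and is below its maximum by a fixed amount outside it. In that case (A3) holds with an absolute constant.

**Lemma 4.1** *Let $V(t)=\mathrm{Re}\,E\{e^{-it'\mathbf X_*}k(\mathbf X_*)\}$ and $|\mu|\le1$. For $j=0,1,2$, we have $\|\nabla^jV\|\le C\epsilon$ and*

$$\nabla^jB(\lambda)=c_1\epsilon\omega^{j-1}\big\{(\nabla^jV)(\omega\lambda)+O(\epsilon\min(|\lambda|,1)+\epsilon/\omega)\big\}+O(\omega e^{-\omega^2/4}),$$

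*where $c_1>0$ and all constants are absolute.*

Proof. The bound on $V$ is immediate. Let $q_0$ be the $\mathbf N(1,2)$ density. The product $\phi(y+s-1)\phi(y)$ equals $q_0(s)$ times the $\mathbf N((1-s)/2,1/2)$ density at $y$. Multiply out the two perturbations and integrate over $y$. The conditional density of $X_0-Y_0$ is then

$$q(s)=q_0(s)\big[1+\tfrac{\epsilon}{2}\,\mathrm{Im}\{e^{i\omega s}k(\mathbf X_*)\}+e(s)\big].$$

Every term in $e(s)$ either contains $e^{-\omega^2/2}$ or comes from a function oscillating in $y$ at frequency at least $\omega$. Hence $e$ and its derivative are $O(\omega e^{-\omega^2/4})$.

Now $\rho(\lambda)=E\int_{-\lambda'\mathbf X_*}^\infty q(s)\,ds$. Two integrations by parts give

$$\int_x^\infty q_0(s)\,\mathrm{Im}(e^{i\omega s}k)\,ds=\omega^{-1}q_0(x)\,\mathrm{Re}(e^{i\omega x}k)+O(\epsilon\omega^{-2}).$$

Use this for $j=0$, and differentiate the formula for $\rho(\lambda)$ for $j=1,2$. In each case replace $q_0(-\lambda'\mathbf X_*)$ by $q_0(0)$, with $L^2$ error $O\{\min(|\lambda|,1)\}$. The claim follows with $c_1=q_0(0)/2$. ∎

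### 4.2 Proof of the lower bounds in Theorem 2.1

First take $\epsilon=0$. Compare $\mu=\pm n^{-1/2}u$ for $\mathcal R_u$. For $\mathcal R_\rho$, take $\mu=0$ and shift the mean of $X_0$ by $n^{-1/2}$. The Kullback–Leibler divergences between the sample laws are bounded, so both risks are at least $cN^{-1/2}$. We may therefore assume that the second term of the claimed rate exceeds a large multiple of $N^{-1/2}$. This forces $d\ge N^{1/2}$.

Take

$$\omega^2=2/\Delta,\qquad \epsilon=\omega^{-\beta},\qquad k(\mathbf x_*)=\pm\epsilon\exp\{i(2\omega\mu+u)'\mathbf x_*\},$$

and draw $\mu$ from $\mathbf N(0,I/n)$. Then $\omega^2\ge2\log n$, and $|\mu|^2\le2c_0$ with probability tending to one.

*Separation.* Suppose $|\mu|^2\le2c_0$. Lemma 4.1 gives $\sup\|\nabla^jB\|\le C\omega^{j-1-2\beta}\to0$ for $j\le2$. Hence the pair belongs to $\mathcal P$. With $s=2\omega\mu+u-t$, we have $V(t)=\pm\epsilon e^{-|s|^2/2}\cos(s'\mu)$. Therefore

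$$B(2\mu)=\pm c_1e^{-1/2}\omega^{-2\beta-1}\{1+O(c_0^{1/2})+o(1)\},$$

$$\nabla B(2\mu)=\pm c_1e^{-1/2}\omega^{-2\beta}\{u+O(c_0^{1/2})+o(1)\}.$$

Uniform concavity gives $|\lambda^{opt}-2\mu|\le C\omega^{-2\beta}$ and $0\le\rho-\rho(2\mu)\le C\omega^{-4\beta}$. Between $2\mu$ and $\lambda^{opt}$, the Hessian is $-h_0I+O(c_0^{1/2})+o(1)$. For small $c_0$ it follows that

$$\pm\{\rho-\rho_\mu(2\mu)\}\ge c\omega^{-2\beta-1},\qquad \pm u'(\lambda^{opt}-2\mu)\ge c\omega^{-2\beta}. \tag{4.3}$$

Under the prior, $\rho_\mu(2\mu)$ and $2u'\mu$ have variances at most $C/n$. By Chebyshev's inequality and our assumption on the rate, the two signs place the target, with prior probability at least $0.9$, in two fixed half-lines. Their distance has the order shown in (4.3).

*Indistinguishability.* Let $P_\pm$ be the two mixture laws of the data, and let $P_0$ be the mixture with $k=0$. The sample $\mathcal X=(\mathbf X_{*1},\dots,\mathbf X_{*n})$ has the same law under all three. Given $\mathcal X$, the vector $\mu$ is normal with covariance $I/(2n)$. Let $\mu_1,\mu_2$ be further independent draws from this posterior. Then

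$$W=2\omega(\mu_1-\mu_2)\sim\mathbf N(0,4\omega^2I/n)$$

is independent of $(\mathcal X,\mu)$. Under $X_0\sim\mathbf N(1,1)$, the functions $h$ in (4.1) that correspond to $\mu_1$ and $\mu_2$ have mean zero. Their covariance is at most $(\epsilon^2/2)\cos(W'\mathbf x_*)+2\epsilon^2e^{-\omega^2}$. Squaring the likelihood ratio and integrating out the first marker, we find

$$1+\chi^2(P_\pm,P_0)\le E\prod_{j=1}^n\Big\{1+\frac{\epsilon^2}{2}\cos(W'\mathbf X_{*j})+\frac{2\epsilon^2}{n^2}\Big\}\le E\exp\{n\epsilon^2(e^{-|W|^2/2}+2n^{-2})\}.$$

The second inequality follows by conditioning on $(W,\mu)$. Now $|W|^2$ is distributed as $8(\log n)\chi_d^2/d$, and $P(\chi_d^2<d/2)\le e^{-d/16}$. Thus

$$1+\chi^2(P_\pm,P_0)\le e^{3/n}+\exp(3n\epsilon^2-d/16).$$

Finally, $n\epsilon^2/d\le\Delta^{\beta-1}/\log N$. This tends to zero if $\beta\ge1$. If $1/2<\beta<1$ and $d\ge N/\log N$, it is at most $(\log N)^{1-2\beta}$, which also tends to zero.

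The total variation distance between $P_+$ and $P_-$ therefore tends to zero. This remains true after conditioning the priors on $|\mu|^2\le2c_0$. Comparing an estimator with the midpoint between the two half-lines gives a test of the sign. So every estimator errs by at least half their distance, with probability bounded below, at some member of $\mathcal P$ (see [17, Section 2.7.4]). ∎

### 4.3 Proof of Theorem 2.2

We hide a higher peak in a random direction by removing low-order Hermite components, a device used in [5]. Take $\mu=0$ and $\epsilon=(\Lambda/\omega)^{1/2}$, where $\Lambda$ is an absolute constant chosen below. For a unit vector $v$, let

$$k(\mathbf x_*)=\frac{\epsilon}{12}k_0(v'\mathbf x_*),\qquad k_0(x)=e^{2+2ix}-2e^{1/2+ix}+1 .$$

Then $|k_0|<12$, and $k_0$ is orthogonal to $1$ and $x$ under the standard normal law. Also

$$V(t)=\frac{\epsilon}{12}V_0(t),\qquad V_0(t)=(e^{v't}-1)^2e^{-|t|^2/2}.$$

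The function $\log V_0$ is uniformly concave on each side of the hyperplane $v't=0$, and $V_0(t)>V_0(-t)$ when $v't>0$. So $V_0$ has a unique global maximum, and it is nondegenerate. For large $\Lambda$ the same is true of

$$\Psi(t)=(c_1\Lambda/12)V_0(t)-h_0|t|^2/2,$$

and $\max\Psi\ge2$. These facts hold uniformly in $d$ and $v$, because $\Psi$ depends only on $v't$ and $|t|$.

By (4.2) and Lemma 4.1, as $\omega\to\infty$ the function $\omega^2\{\rho(t/\omega)-\rho_0(0)\}$ converges to $\Psi$ together with its first two derivatives. The convergence is uniform on balls and in $(d,v)$. Moreover, for all $\lambda$,

$$\rho(\lambda)-\rho_0(0)\le-c\min(|\lambda|^2,1)+C\Lambda\omega^{-2}.$$

Use the convergence for $|\lambda|\le T/\omega$ and this inequality elsewhere, with $T$ a large constant. For $\omega\ge\omega_0$, an absolute constant, it follows that (A3) holds with an absolute constant and that $\rho\ge\rho_0(0)+\omega^{-2}$. With $k=0$ and the same $G$, the proof of Lemma 4.1 shows that $B$ and its first two derivatives are $O(\omega e^{-\omega^2/4})$. Then (A3) holds again, and $\rho\le\rho_0(0)+\omega^{-2}/2$.

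Choose $\omega_0\ge16\Lambda$ and $\omega=\omega_0\max(1,n/d)$, so that $\epsilon^2\le\min(1,d/n)/16$. The quantity $\epsilon^2\omega^{2\beta}=\Lambda\omega^{2\beta-1}$ is bounded if $\beta\le1/2$ or $d\ge n$. In either case all these pairs belong to $\mathcal P$.

Let $v,w$ be independent and uniform on the sphere. Let $h_v,h_w$ be the corresponding functions in (4.1), which are bounded by $2\epsilon$. For each value of the first marker, their Hermite expansions in $v'\mathbf X_*$ and $w'\mathbf X_*$ start at degree two. Under $k=0$, Mehler's formula therefore gives $|Eh_vh_w|\le4\epsilon^2(v'w)^2$. The divergence of the mixture over $v$ from the law with $k=0$ satisfies

$$1+\chi^2\le E\exp\{4n\epsilon^2(v'w)^2\}\le E\exp\{d(v'w)^2/4\}\le2^{1/2}.$$

The last step holds because the even moments of $d^{1/2}v'w$ do not exceed those of $\mathbf N(0,1)$. The total variation distance is below $1/3$, and hence $\mathcal R_\rho\ge c\omega^{-2}$. ∎

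### 4.4 Proof of Proposition 2.1

Take $\epsilon=0$ and $\mu\sim\mathbf N(0,I/n)$. The posterior of $2\mu$ is normal with covariance $2I/n$. By the inequalities of Anderson and Paley–Zygmund,

$$P(|\hat\lambda-2\mu|^2\ge d/n)\ge P(\chi_d^2\ge d/2)\ge1/12 .$$

Since $E|\mu|^2\le c_0$, the pair belongs to $\mathcal P$, with $\lambda^{opt}=2\mu$, outside prior probability $1/24$ when $c_0$ is small. The first claim follows from (A3).

For the second, take $\mu=0$ and evaluate $\hat\rho_{nm}$ at $t\bar{\mathbf X}_*$, where $\bar{\mathbf X}_*$ is the sample mean and $t>0$. The expectation is $E\Phi\{(1+tW)/2^{1/2}\}$, with $W=\bar{\mathbf X}_*'\mathbf X_{*1}$. Here $EW=d/n$ and $EW^2\le3d/n$. Taylor's theorem bounds the expectation below by $\rho+(ct-Ct^2)d/n$. Take $t$ small. ∎

## 5 Conclusion and discussion

Under (A1)–(A3), assessing a large marker panel is easier than combining it. For $\beta>1/2$, the MLS can be estimated consistently with a small fixed number of markers per subject, although every method of fitting a combination loses a fixed amount of ROC area somewhere in the class. For $\beta\ge1$ and $d\le c_0N$, the MLS has root-$N$ risk exactly when $d=O(N^{1-1/(2\beta+1)}\log N)$. A single coefficient has root-$N$ risk exactly when $d=O(N^{1-1/(2\beta)}\log N)$.

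Several questions remain. We have not located the point between $c_0N$ and $N$ at which consistency is lost. For $1/2<\beta<1$ and $d<N/\log N$, the second term of the upper bound is not shown to be sharp. The tuning constants depend on $(\beta,L)$ and are not optimized, and the first step maximizes a nonconvex empirical criterion. The results therefore describe what is statistically possible; we make no claim about computing time or performance in small samples.
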